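# Optimal Sequential Designs for Learning Causal Networks: PSPACE-Completeness with Two Parents per Variable and a Uniform Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and experiments are needed to orient the remaining edges. We study the sequential design that minimizes the expected number of experiments. All DAGs in the equivalence class are equally likely, and each experiment manipulates one variable and orients its edges without error. If every chain component is a tree, an optimal design can be found in polynomial time. Our main result is that the problem is PSPACE-complete as soon as a variable may have two parents. The hard instances are unweighted planar graphs of treewidth two. For every fixed $\delta>0$, it is also PSPACE-hard to approximate the optimum within $n^{1-\delta}$ experiments on networks with $n$ variables and at most two parents per variable. Hence no polynomial-time criterion for choosing the next variable always attains this accuracy, unless PSPACE = BPP.

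**Keywords:** active learning, causal networks, computational complexity, intervention, Markov equivalence class, optimal design

## 1. Introduction

Causal relations among variables are commonly represented by a directed acyclic graph (DAG). Even without latent variables, conditional independences identify only the Markov equivalence class of the DAG. The class is represented by an essential graph, whose undirected edges form chordal chain components (Andersson et al., 1997). These edges can be oriented by experiments, and one would like to perform as few as possible.

He and Geng (2008) showed that the chain components can be treated separately. They proposed to select each manipulated variable by a minimax or a maximum entropy criterion. Both criteria count all DAGs of the class equally, and both look one experiment ahead. Hauser and Bühlmann (2014) gave further strategies, and Wienöbst et al. (2021) showed that the DAGs of a class can be counted and sampled in polynomial time. Guarantees for the whole sequence of experiments are mostly approximate. For trees, Greenewald et al. (2019) came within a factor of two of the optimal expected number; see also Berendsohn et al. (2023). For general graphs, Choo et al. (2022), following Squires et al. (2020), came within a logarithmic factor of the number of experiments needed to verify the true DAG.

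The closest hardness results concern other problems and use costs or weights in the input. Lindgren et al. (2018) proved NP-hardness for non-adaptive designs with costs on the variables. Searching a tree at minimum average cost is NP-hard for edge queries with a given prior (Cicalese et al., 2011), and for node queries with unequal costs (Szyfelbein, 2026). These results leave open the basic case in which all experiments cost the same and all DAGs are equally likely.

In this paper we settle that case. He and Geng observed that the large components of standard networks are often trees, and one might expect components of small treewidth to be nearly as easy. We show that minimizing the expected number of experiments takes polynomial time on trees but is **PSPACE-complete at treewidth two**, where each variable has at most two parents. The hardness persists with an additive error of $n^{1-\delta}$, and it extends to the probability of finishing within a budget.

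The algorithm for trees adapts a known technique. The new contribution is the hardness theorem. Most edges of a component need experiments wherever the source of the DAG lies, and a slightly inefficient way of orienting them can also test a possible location of the source. We use these small inefficiencies as the processing times of a scheduling problem, and we make that problem simulate a game against nature in the sense of Papadimitriou (1985). The use of interactive proofs to obtain a gap follows Condon et al. (1997). The ordering rule and the quadratic form of the scheduling cost are classical (Smith, 1956; Skutella, 2001).

Section 2 gives definitions and two structural lemmas. Section 3 states the results on optimal designs. Section 4 constructs the hard components, and Section 5 concludes. Proofs are collected in Appendix A.

## 2. Sequential Designs and Chain Components

Let $G$ be an essential graph with $n$ nodes, and let $[G]$ be the class it represents. A connected undirected chordal graph is an essential graph, and its class consists of its acyclic orientations without v-structures (Andersson et al., 1997).

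Manipulating a node $v$ gives an *answer*, namely the directions of all edges at $v$ in the true DAG $D$. This is the model used for both randomized experiments and quasi-experiments in Section 4 of He and Geng (2008). A *history* is a sequence of distinct nodes together with their answers.

**Definition 1** *A sequential design chooses a new node as a function of the history, until only one DAG in $[G]$ agrees with the history. Let $N$ be the number of manipulated nodes. We write $\operatorname{opt}(G)$ for the minimum of $E[N]$ over all designs when $D$ is uniform on $[G]$.*

A randomized design is a mixture of deterministic ones, so it cannot do better.

The class $[G]$ is the product of the classes of its chain components (He and Geng, 2008, Theorems 4 and 5). This has the following consequence.

**Lemma 2** *The value $\operatorname{opt}(G)$ is the sum of the values of the chain components, and it is attained by treating each component optimally in turn. If all components have at most $g$ nodes, then every design satisfies*
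$$\Pr\{N\le \operatorname{opt}(G)-s\}\le \exp\{-s^2/(2ng^2)\}\qquad(s>0).$$
*For the optimal design just described, the same bound holds for $\Pr\{N\ge \operatorname{opt}(G)+s\}$.*

A *2-tree* is a graph obtained from one edge by repeatedly adding a node adjacent to both ends of an existing edge. A single edge counts as a 2-tree. A *block* of a graph is a bridge or a maximal 2-connected subgraph. A connected graph whose blocks are 2-trees is chordal and planar, has treewidth at most two, and has no clique of four nodes. Every DAG in its class therefore has at most two parents per node.

Fix a node $v$ of such a graph. The *entry* of a block is its node nearest to $v$. Within each block, the neighbors of the entry induce a tree, as follows by induction on the construction of a 2-tree. These trees are disjoint, and we denote their union by $F_v$.

**Lemma 3** *Let $G$ be a connected graph whose blocks are 2-trees. Every DAG in $[G]$ has exactly one source. The DAGs with source $v$ agree on all edges outside $F_v$, and these directions depend only on the entry of the block concerned. These DAGs correspond bijectively to the choices of one root in each tree of $F_v$, each tree being directed away from its root.*

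The partition of a class by its source is due to He et al. (2015). For orientations of $k$-trees, see also Engel and Schmid (2026).

## 3. The Complexity of Optimal Designs

### 3.1 Tree Components

In a tree, a DAG is determined by its root. Manipulating $v$ shows either that $v$ is the root or which branch at $v$ contains the root.

**Theorem 4** *If every chain component of $G$ is a tree, then $\operatorname{opt}(G)$ and an optimal design can be computed in polynomial time.*

The proof combines a logarithmic bound on the depth with dynamic programming over sets of labels. This method was used for closely related search problems by Cicalese et al. (2011) and Berendsohn (2024).

### 3.2 Components with Two Parents per Variable

**Theorem 5** *Given an essential graph $G$ and a rational number $\theta$, deciding whether $\operatorname{opt}(G)\le\theta$ is PSPACE-complete. It is PSPACE-hard even to distinguish*
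$$\operatorname{opt}(G)\le\theta\qquad\text{from}\qquad \operatorname{opt}(G)\ge\theta+1/n$$
*when $G$ is a single chain component whose blocks are 2-trees.*

With several components the gap becomes almost linear.

**Theorem 6** *Fix $0<\delta<1$, and consider essential graphs whose DAGs have at most two parents per node. It is PSPACE-hard to approximate $\operatorname{opt}(G)$ within an additive error $n^{1-\delta}$. Given a budget $B$, it is also PSPACE-hard to distinguish the following cases:*

1. *some design has $N\le B$ for all but a fraction $\exp(-n^{1-\delta})$ of the DAGs in $[G]$;*
2. *every design has $N>B+n^{1-\delta}$ for all but a fraction $\exp(-n^{1-\delta})$ of the DAGs in $[G]$.*

An experimenter needs only a rule for choosing the next variable, and not the value $\operatorname{opt}(G)$. This does not avoid the difficulty. Below, BPP is randomized polynomial time, and MA is the analogue of NP with a randomized verifier.

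**Corollary 7** *Fix $0<\delta<1$. If a polynomial-time rule, possibly randomized, achieves $E[N]\le\operatorname{opt}(G)+n^{1-\delta}$ on all graphs of Theorem 6, then PSPACE = BPP. If every such graph merely has a design of this accuracy that is computed by a circuit of size bounded by a fixed polynomial in $n$, then PSPACE = MA.*

## 4. Construction of Hard Chain Components

We first work with a non-uniform prior. In the proof of Theorem 5 we approximate it by the uniform prior, by attaching suitable numbers of pendant nodes.

### 4.1 The Regret of a Manipulation

For a tree $T$ with a uniform root, define the *regret* of a node $v\in T$ as
$$r(T,v)=1+\sum_{C}\frac{|C|}{|T|}\operatorname{opt}(C)-\operatorname{opt}(T),$$
where $C$ ranges over the components of $T-v$. Regrets are nonnegative, and some node has regret zero if $|T|\ge2$.

A *double star with delay $p$*, where $0<p<1/3$, has two adjacent centers, called the *head* and the *rival*. Each center has at least two leaves, and the head and its leaves make up a fraction $(1-p)/2$ of the nodes. For $p=j/k$ we take sides of $3(k-j)$ and $3(k+j)$ nodes.

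Starting with the rival costs $1+(1-p)/2$ manipulations on average, and starting with the head costs $1+(1+p)/2$. Starting with a leaf costs at least $2-1/|T|\ge 11/6$. This gives the last row of Table 1. The other rows are immediate.

| Tree | opt | Regrets |
|---|---|---|
| one node | $0$ | $1$ |
| one edge | $1$ | $0$ at both ends |
| star with at least three nodes | $1$ | center $0$; leaves at least $2/3$ |
| double star with delay $p$ | $(3-p)/2$ | rival $0$; head $p$; leaves at least $1/3$ |

Table 1: Values and regrets of small trees.

**Example 1.** Suppose that the head has two leaves and the rival has three. Starting with the rival costs $10/7$ manipulations on average, and starting with the head costs $11/7$. The delay is $1/7$.

Now let $G_0$ be a connected graph whose blocks are 2-trees. Some of its nodes are called *sites*, and each site $z$ has a weight $w_z>0$. One site $c$, the *hub*, has weight $1$. Form $G$ by attaching at least two new nodes of degree one, called *pendants*, to every site. Let $S_z$ be the star formed by $z$ and its pendants, and let $P_z$ be the uniform distribution on the DAGs whose source lies in $S_z$. Put
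$$W=\sum_z w_z,\qquad P=\frac1W\sum_z w_zP_z .$$

By Lemma 3, the edges that are random under $P_z$ form a forest $\Phi_z$. It consists of $S_z$ and the forest $F_z$ of $G_0$, and its roots are independent and uniform. Let $\beta_z$ be the sum of the values of its trees.

Write $P_z(h)$ for the probability that the DAG agrees with a history $h$. If $P_z(h)>0$, the possible roots of each tree of $\Phi_z$ form a subtree, and the roots are still independent and uniform on these subtrees. Let $r_z(h,v)$ be the regret of $v$ in the subtree containing it, or $1$ if there is no such subtree.

We follow a design under $P_c$ only, and account for the other sites by likelihood ratios. Put $w_z(h)=w_zP_z(h)/P_c(h)$, and call $z$ *live* if $w_z(h)>0$. For a run that manipulates $v_1,\dots,v_N$ and has histories $h_0,\dots,h_N$, define
$$R=\sum_{j=1}^N\ \sum_{z\text{ live at }h_{j-1}} w_z(h_{j-1})\,r_z(h_{j-1},v_j).$$

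**Lemma 8** *Every design satisfies*
$$W\,E_P[N]\ \ge\ \sum_z w_z\beta_z+E_{P_c}[R].$$
*Equality holds if $r_z(h,v)=0$ whenever the design chooses $v$ at a history with $P_c(h)=0<P_z(h)$.*

### 4.2 A Game with Linear Equations

An *equation game* has bits $x_1,\dots,x_m$, which are set in this order. A *chance bit* is set by a fair coin. A *choice bit* is set by a player who sees all earlier bits. The player wins if
$$\sum_{i=1}^m A_{ti}x_i=k_t\qquad(t=1,\dots,\ell),$$
where $A_{ti}\in\{0,1,2\}$ and $k_t\in\{1,3\}$. We require that $A\ne0$, that $m\ge2$, and that $x_m$ is a chance bit.

**Lemma 9** *It is PSPACE-hard to distinguish equation games that some strategy wins with probability one from those that every strategy wins with probability at most $1/2$.*

### 4.3 The Chain Component

To attach a *test block* with delay $p$ at a node, called its *apex*, we add a double star with delay $p$ and join all of its nodes to the apex. A *strip* has six nodes $o,a,b,d,e,f$, two of which are adjacent when they are at most two places apart in this list. Test blocks and strips are 2-trees. Table 2 lists the trees that they contribute in Lemma 3.

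| Block | Entry | Tree |
|---|---|---|
| test block | apex | the double star |
| test block | head | a star centered at the apex, whose leaves are the rival and the leaves of the head |
| strip | $o$ | the edge $a-b$ |
| strip | $a$ | the path $o-b-d$ |
| strip | $f$ | the edge $d-e$ |

Table 2: The tree left undirected in a block.

Given an equation game, we build $G_0$ from the hub $c$ as follows. The parameters $L,H,\nu_i,\varepsilon$ are specified below. For each bit $i$:

1. Add a node $o_i$ adjacent to $c$.
2. If $i$ is a choice bit, attach at $o_i$ a test block with delay $(L+\nu_i)\varepsilon$, head $a_i$ and rival $b_i$. Let $f_i$ and $s_i$ both denote $a_i$.
3. If $i$ is a chance bit, extend $o_i$ to a strip $o_i,a_i,b_i,d_i,e_i,f_i$, and add a node $s_i$ adjacent to $a_i$.
4. Attach at $f_i$ a test block with delay $L\varepsilon$. Its head $g_i$ is the *clock site* of bit $i$, and has weight $H(m+1-i)$.
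5. For each $t$, attach at $s_i$ exactly $A_{ti}$ test blocks with delay $\varepsilon$. Their heads are the *equation sites* of bit $i$ and *level* $t$. Each has weight $t$ if $i$ is a choice bit, and weight $3t/2$ if $i$ is a chance bit.

For a chance bit, put $x_i=1$ if $a_i\to b_i$, and $x_i=0$ otherwise. Under $P_c$ these are independent fair coins.

The heavy clock sites will force a good design to visit the bits in order. At a choice bit the design can exclude $g_i$ in two ways. Manipulating $g_i$ leaves the equation sites of the bit live and stands for $x_i=1$. Manipulating $a_i$ excludes them too and stands for $x_i=0$. At a chance bit, manipulating $b_i$ lets the coin decide whether they stay live. The cost of testing the surviving sites is a quadratic function of $x$.

We now choose the parameters so that this function measures the violation of the equations. Let $u_i=\sum_t tA_{ti}$. Let $\bar u_i=u_i$ for a choice bit and $\bar u_i=3u_i/2$ for a chance bit. Put $U=2\sum_i u_i$ and $L=U^2$, and define
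$$y_t(x)=\sum_{t'\ge t}\sum_iA_{t'i}x_i,\qquad K_t=\sum_{t'\ge t}k_{t'},\qquad Q(x)=y_1(x)+\sum_t\binom{y_t(x)}2,$$
$$Y_i(x)=1+\sum_{j<i}u_jx_j+\sum_{j>i}\bar u_j+\begin{cases}u_ix_i,& i\text{ a choice bit},\\ \bar u_i,& i\text{ a chance bit}.\end{cases}$$
Since $\binom y2-\frac12(y-K)^2=(K-\frac12)y-\frac12K^2$ and $K_t\ge1$, we have
$$L\sum_iY_i(x)+Q(x)=\lambda(x)+\frac12\sum_t\big(y_t(x)-K_t\big)^2. \tag{1}$$
Here $\lambda(x)=\lambda_0+\sum_{i\ge1}\lambda_ix_i$ is affine, its coefficients are multiples of $1/2$, and $\lambda_i\ge0$ for $i\ge1$. Finally, put
$$H=16(1+U)\Big\lceil 1+|\lambda_0|+\sum_{i\ge1}\lambda_i\Big\rceil,\qquad H_i=\sum_{j>i}w_{g_j},$$
$$\Lambda=L\sum_iH_i,\qquad \varepsilon=\frac1{3(\Lambda+H)}.$$
Let $\nu_i=\lambda_i/H_i$ for a choice bit and $\nu_i=0$ for a chance bit.

Every choice bit has $i<m$, so $H_i\ge H$ and $\nu_i\le1$. Also $\Lambda\ge LH$, so all delays are less than $1/3$. The delays are fractions with polynomially bounded denominators, and hence $G_0$ has polynomial size.

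### 4.4 Designs on the Component

The *route* of a site $z\ne c$ consists of $S_c$, $S_z$, and all nodes of the blocks traversed by a shortest path from $c$ to $z$.

**Lemma 10** *Consider a run under $P_c$ at a history $h$, and let $z$ be a live site of bit $i$. Suppose that no node on the route of $z$ has been manipulated, except possibly $b_i$ when $z$ is an equation site of a chance bit. Then the next manipulated node $v$ falls into one of four types.*

- **(a)** *If $v$ is off the route, then $r_z(h,v)=r_c(h,v)$, and the weight of $z$ does not change.*
- **(b)** *If $v=z$, or if $i$ is a choice bit and $v=a_i$, then $r_z(h,v)=0$ and $z$ ceases to be live. Moreover, $r_c(h,v)$ is the delay of the test block with head $v$.*
- **(c)** *If $z$ is an equation site of a chance bit and $v=b_i$, then $r_z(h,v)=r_c(h,v)=0$, and the weight of $z$ is multiplied by $2x_i/3$.*
- **(d)** *For every other $v$, either $r_z(h,v)\ge1/3$ or $r_c(h,v)\ge1/3$.*

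Let $\hat x$ be obtained from $x$ by setting all choice bits to $1$, so that $\hat x$ depends only on the coins. Define
$$\theta_0=\frac1W\Big(\sum_zw_z\beta_z+\varepsilon\big(\Lambda+E[\lambda(\hat x)]\big)\Big).$$
This number does not depend on the numbers of pendants, and Tables 1 and 2 give it in polynomial time.

**Theorem 11** *If some strategy wins the equation game with probability one, then some design has $E_P[N]\le\theta_0+\varepsilon/(16W)$. If every strategy wins with probability at most $1/2$, then every design has $E_P[N]\ge\theta_0+\varepsilon/(4W)$.*

## 5. Conclusions

We have determined the complexity of minimizing the expected number of error-free single-variable experiments under the uniform prior. The problem is polynomial for tree components and PSPACE-complete when two parents per variable are allowed. Counting is not the obstacle, since Lemma 3 counts the DAGs of the hard instances by a sum of products. The difficulty lies in planning the sequence of experiments. Unless PSPACE = BPP, no polynomial-time refinement of the minimax or entropy criterion removes it.

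The results do not exclude approximation within a fixed factor, and they do not concern the largest number of experiments over the class. Our hard instances have nodes with many children. We leave open the case in which the total degree is bounded.

## Appendix A. Proofs of Theorems

**Proof of Lemma 2.** Given any history $h$, the orientations of the components are independent. Let $\Psi(h)$ be the sum of their optimal expected remaining numbers of manipulations. One manipulation lowers $\Psi$ by at most $1$ in expectation, with equality for an optimal choice in an unfinished component.

Thus $j+\Psi(h_j)$, stopped at $j=N$, is a submartingale for every design, and it is a martingale for the componentwise optimal design. Its final value is $N$, which proves the first assertion. It has at most $n$ increments, each of absolute value at most $g$. Azuma's inequality gives both tail bounds. ∎

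**Proof of Lemma 3.** Let $v$ be a source of a DAG in $[G]$. A shortest path from $v$ has no chord, and its first edge leaves $v$. As there are no v-structures, all its edges point away from $v$. Hence $v$ is the only source, and the entry of each block is the source of that block.

Conversely, orient each block acyclically and without v-structures, with its entry as source. Every cycle lies in one block, and every node has all its parents in one block. The result is therefore a member of $[G]$ with source $v$.

It remains to treat one 2-tree with $k$ nodes and source $v$. It has $2k-3$ edges, and each node has at most two parents. The second node $u$ of a topological order has the single parent $v$, so all later nodes have exactly two parents. An acyclic orientation is determined by its in-degrees, as one sees by repeatedly deleting sources. Thus $u$ determines the DAG, and $u$ is the root of the tree on the neighbors of $v$.

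The edges from these neighbors to the nodes at distance two from $v$ point outward. Hence the in-degrees within the set of nodes at distance at least two do not depend on $u$, and neither does the orientation of that set. Finally, every neighbor $u$ occurs. Maximum cardinality search may begin with $v,u$, and in a chordal graph it gives an order in which the earlier neighbors of each node are pairwise adjacent (Tarjan and Yannakakis, 1984). ∎

**Proof of Theorem 4.** By Lemma 2 it suffices to treat one tree with $n\ge2$ nodes. Take a design that manipulates a node of regret zero in the current subtree of possible roots.

We first bound its depth. Suppose that it passes from a subtree $T$ to a subtree $T'$ by manipulating $v_1,\dots,v_4$. Choose $u\in T$ such that all components of $T-u$ have at most $|T|/2$ nodes. Consider the design on $T$ that manipulates $u$ first and then imitates the given design, skipping every node whose answer follows from the answer at $u$.

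Summed over all roots, this adds $|T|$ manipulations. For a root in $T'$, the node $v_j$ is skipped unless it lies in the same component of $T-u$ as the root. So at least $4(|T'|-|T|/2)$ manipulations are saved. Optimality gives $|T'|\le3|T|/4$, and the depth is at most $d=4\lceil\log_{4/3}n\rceil$.

A *ranking* is a labeling $\varphi$ of the nodes by $1,\dots,d+1$ such that the path between any two nodes with equal labels contains a smaller label. Give it the cost
$$\sum_x\min\Big\{\varphi(x),\ \max_{y\text{ adjacent to }x}\varphi(y)\Big\}. \tag{2}$$

A ranking defines a design, which manipulates the unique node of smallest label in the current subtree. The labels of successive manipulations increase. Until the root $x$ is identified, the current subtree contains $x$ and a neighbor of $x$. Hence the number of manipulations for the root $x$ is at most its term in (2).

Conversely, take the optimal design above. Give a node the label $j$ if it is manipulated at step $j$, and the label $j+1$ if it is left, unmanipulated, as a one-node subtree after step $j$. This is a ranking. In the second case all neighbors of the node have labels at most $j$. So the cost of this ranking is at most $n$ times the optimal value, and it suffices to minimize (2).

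Root the tree arbitrarily, and join the subtrees of the children to each node $x$ one at a time. Call a label *visible* if it occurs at a node of the part already joined whose path to $x$ contains no smaller label. The state consists of $\varphi(x)$, the largest label of a child already joined, and the set $S$ of visible labels.

A child with visible set $S'$ may be joined exactly when $S\cap S'=\emptyset$. The new visible set is $S\cup\{j\in S':j<\varphi(x)\}$. The term of the child in (2) is determined at this point, and the term of the root is added at the end. There are at most $(d+2)^22^{d+1}=n^{O(1)}$ states, so this dynamic program takes polynomial time. ∎

Before proving Theorem 5, we prove the statements of Section 4.

**Proof of Lemma 8.** Let $\Psi_z(h)$ be the sum of the values of the current subtrees of $\Phi_z$. It starts at $\beta_z$ and is zero when the design stops. Under $P_z$, manipulating $v$ changes it by $r_z(h,v)-1$ in expectation. Therefore
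$$E_{P_z}[N]=\beta_z+\sum_hP_z(h)\,r_z(h,v(h)),$$
where $h$ ranges over the nonterminal histories of the design with $P_z(h)>0$, and $v(h)$ is the chosen node. Multiply by $w_z$ and sum over $z$. The histories with $P_c(h)>0$ contribute $E_{P_c}[R]$. The other terms are nonnegative, and they vanish under the stated condition. ∎

**Proof of Lemma 9.** Every language in PSPACE has a polynomial-time public-coin interactive proof in which members are accepted with probability one, and nonmembers are accepted with probability at most $1/2$ for every prover (Shamir, 1992; Arora and Barak, 2009, Chapter 8). Take the bits of the prover as choice bits and the coins of the verifier as chance bits, in their order in the transcript.

Write the decision of the verifier as a circuit of NAND gates. For a gate with inputs $x,x'$, append choice bits $z,s$ and the equation
$$x+x'+2z+s=3.$$
It has a solution $s\in\{0,1\}$ exactly when $z=\operatorname{NAND}(x,x')$. Add the equation stating that the output is $1$, and append one unused chance bit. The best winning probability equals the best acceptance probability. ∎

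**Proof of Lemma 10.** (a) Every block containing $v$ has the same entry from $z$ as from $c$. The fixed directions at $v$, and the current subtree containing $v$ if there is one, are therefore the same under $P_z$ and $P_c$. So are the regret and the conditional distribution of the answer.

(b) The node $z$ is the center of $S_z$. For a choice bit, $a_i$ is the apex of the test block of $z$, so it is the center of a star of $\Phi_z$ by Table 2. No node of these stars has been manipulated, and thus $r_z=0$. In $\Phi_c$, the node $v$ is the head of a double star that lies on the route and is also untouched. This gives the value of $r_c$. The answer includes the edge between $z$ and its apex, which leaves $z$ under $P_z$ and enters $z$ under $P_c$. Hence the weight of $z$ becomes zero.

(c) In $\Phi_c$ the node $b_i$ is an end of the edge $a_i-b_i$, and in $\Phi_z$ it is the center of the path $o_i-b_i-d_i$. Both regrets are zero. If $x_i=0$, the answer contains $b_i\to a_i$, which is impossible under $P_z$. If $x_i=1$, the answer is that the parents of $b_i$ are $o_i$ and $a_i$. This has probability $1/2$ under $P_c$. Under $P_z$ it occurs exactly when the path has root $o_i$, which has probability $1/3$.

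(d) We list the remaining nodes of the route.

- The nodes of $S_c$ have $r_z=1$.
- The node $o_i$ and the pendants of $z$ have $r_c=1$.
- Each test block on the route is entered at its head under $P_z$. Its rival and the leaves of its head have $r_z\ge2/3$, and the leaves of its rival have $r_z=1$.
- For a chance bit, the nodes $d_i,e_i,f_i,s_i$ have $r_c=1$, and $a_i$ has $r_z=1$. If $z=g_i$, then $b_i$ also has $r_z=1$. ∎

**Proof of Theorem 11.** We say that a live site *pays* the product of its weight and its regret at each step. Thus $R$ is the total payment.

*The upper bound.* Fix a strategy that always wins. As long as the history is possible under $P_c$, use the following design.

1. Treat $i=1,\dots,m$ in order. For a choice bit, manipulate $g_i$ if the strategy sets $x_i=1$, and manipulate $a_i$ otherwise. For a chance bit, manipulate $g_i$ and then $b_i$, which reveals $x_i$.
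2. Manipulate the live equation sites in decreasing order of level.
3. Manipulate $c$, and finish the trees of $\Phi_c$ with regret zero.

For each live site other than $c$, every step has type (a), (b) or (c). So Lemma 10 applies throughout.

Under $P_z$, an answer that is impossible under $P_c$ can first occur only at a step of type (b) or (c) for $z$. In type (b), the answer singles out $z$ among the sites. In type (c), it shows that $z$ is one of the equation sites of bit $i$ that were live. We then manipulate $s_i$, which has regret zero for each of them and singles out $z$.

Next we manipulate $z$, if this has not been done, and finish the trees of $\Phi_z$ with regret zero. The answer at $z$ forces the source into $S_z$, so the DAG is then identified within the whole class $[G]$. On histories of $P$-probability zero we continue arbitrarily. Equality holds in Lemma 8 for this design.

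Under $P_c$, the manipulation of $g_i$ or $a_i$ in part 1 has regret $(L+\nu_i(1-x_i))\varepsilon$ for each site that stays live. These sites have total weight $H_i+Y_i(x)$. The manipulations of $b_i$ contribute nothing.

At the start of part 2, each live equation site has weight equal to its level, and $y_t$ of them have level at least $t$. The hub pays $\varepsilon y_1$ in this part. Each pair of these sites contributes $\varepsilon$ times its smaller level, and the smaller levels sum to $\sum_t\binom{y_t}2$. So part 2 contributes $\varepsilon Q(x)$. Part 3 contributes nothing.

All equations hold, so $y_t=K_t$ for all $t$. By (1) and the identity $\nu_iH_i=\lambda_i$ for choice bits,
$$R/\varepsilon=\Lambda+\lambda(\hat x)+\sum_i\nu_i(1-x_i)Y_i(x).$$
The last sum is at most $(1+U)\sum_{i\ge1}\lambda_i/H\le1/16$. This proves the first assertion.

*The lower bound.* Fix any design and run it under $P_c$. For a choice bit $i$, put $x_i=0$ if the design manipulates $a_i$ at a time when it has manipulated neither $g_i$ nor any node of the strip of a chance bit $j>i$. Otherwise put $x_i=1$.

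The coin of a chance bit $j$ affects only the answers at $a_j$ and $b_j$. Hence a choice bit $x_i$ is a function of the earlier coins and of the roots of those trees of $\Phi_c$ that are not coins. These roots are independent of the coins, and fixing them gives a strategy for the game. So $x$ violates an equation with probability at least $1/2$.

By Lemma 8 it now suffices to prove, for every run, that
$$R/\varepsilon\ \ge\ \Lambda+\lambda(\hat x)+\tfrac12\,\mathbf 1\{x\text{ violates an equation}\}. \tag{3}$$
By the choice of $H$, this holds whenever $R/\varepsilon\ge\Lambda+H$.

*Step 1: steps of type (d).* Up to the first step that has type (d) for a live site, the hypothesis of Lemma 10 holds for all live sites other than $c$, and all live sites have weight at least $1$. If such a step occurs, then $R\ge1/3=\varepsilon(\Lambda+H)$, and (3) follows. Assume from now on that there is no such step.

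The design must manipulate a node of $S_c$ to find the root of this star. That step would have type (d) for any live site other than $c$. So all these sites have ceased to be live before it.

*Step 2: the order of the clock sites.* The site $g_i$ ceases to be live at a step of type (b), which we call *main step $i$*. Its regret is at least $L\varepsilon$ for every site that stays live. Thus each pair of clock sites contributes at least $L\varepsilon$ times the weight of the one that stays live longer.

The clock weights decrease with $i$ in steps of $H$. So these contributions total at least $\varepsilon\Lambda$, and at least $\varepsilon(\Lambda+LH)$ if the main steps are not in the order $1,\dots,m$. We may therefore assume this order.

Suppose that a step other than a main step has type (b) for some live site and precedes main step $m$. Then $g_m$ pays a further amount of at least $\varepsilon H$, and (3) follows. Assume that this does not happen.

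*Step 3: the main steps.* The strip of a chance bit $j$ is untouched while $g_j$ is live, since any step in it would have type (d) for $g_j$. Consequently, for a choice bit $i$, main step $i$ manipulates $a_i$ if $x_i=0$ and $g_i$ if $x_i=1$. For every bit $i$, the regret of main step $i$ for the sites that stay live is thus $(L+\nu_i(1-x_i))\varepsilon$. These sites include:

- the hub and all later clock sites;
- the equation sites of all later bits, and those of bit $i$ if it is a chance bit, with their initial weights;
- the equation sites of every other bit $j\le i$ with $x_j=1$, with weights at least their levels.

Their total weight is at least $H_i+Y_i(x)$. Hence the main steps contribute to $R/\varepsilon$ at least
$$\Lambda+L\sum_iY_i(x)+\sum_{i\text{ choice}}\lambda_i(1-x_i). \tag{4}$$

*Step 4: the remaining steps.* After main step $m$, the equation sites of the bits with $x_i=1$ are still live. Each keeps a weight at least equal to its level until a step of type (b) removes it.

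If one of them is removed by manipulating a node $a_i$, then the hub pays at least $\varepsilon L$. This is at least $\varepsilon Q(x)$, because
$$Q(x)\le\sum_ty_t^2\le\Big(\sum_iu_ix_i\Big)^2\le L.$$
Otherwise each is removed by its own manipulation, which has regret $\varepsilon$ for the hub and for those removed later. The hub pays at least $\varepsilon y_1$, and each pair contributes at least $\varepsilon$ times its smaller level. Again the total is at least $\varepsilon Q(x)$.

Adding $Q(x)$ to (4) and using (1), we obtain
$$R/\varepsilon\ \ge\ \Lambda+\lambda(\hat x)+\frac12\sum_t(y_t-K_t)^2 .$$
The integers $y_t-K_t$ all vanish only if all equations hold. This proves (3). ∎

**Proof of Theorem 5.** For membership in PSPACE, let $M(h)$ be the number of DAGs in $[G]$ that agree with $h$. It can be found by enumeration in polynomial space. Put $C(h)=0$ if $M(h)\le1$, and otherwise
$$C(h)=M(h)+\min_v\sum_{h'}C(h'),$$
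where $v$ ranges over the unmanipulated nodes and $h'$ over the extensions of $h$ by an answer at $v$. Then $\operatorname{opt}(G)=C(\emptyset)/M(\emptyset)$. The recursion has depth at most $n$, and its values are at most $n\cdot n!$. So it can be evaluated in polynomial space.

For hardness, take a game from Lemma 9 and construct $G_0$, with $n_0$ nodes. It remains to choose the numbers of pendants. Let $q_v$ be the number of DAGs in $[G_0]$ with source $v$. By Lemma 3 it is the product of the sizes of the trees of $F_v$. The factors of $q_v$ and $q_c$ differ only for the blocks between $c$ and $v$, and at most two of these are larger than an edge. Thus
$$n_0^{-2}\le q_v/q_c\le n_0^2 .$$
Put $Z=32n_0^4/\varepsilon$, and attach pendants so that
$$|S_z|=\lceil Zw_zq_c/q_z\rceil .$$
Every star has at least three nodes, and $G$ is constructed in polynomial time.

There are $|S_z|q_z$ DAGs with source in $S_z$. This number lies between $Zw_zq_c$ and $Zw_zq_c+q_z$. A node $v$ of $G_0$ that is not a site is the source of $q_v$ DAGs. Hence the uniform distribution on $[G]$ equals $(1-\eta)P+\eta P'$ for some distribution $P'$, where
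$$\eta\le\frac{\sum_{v\in G_0}q_v}{ZWq_c}\le\frac{n_0^3}{ZW}.$$

The answer at a site contains the answers at all its pendants. Under either prior, we may therefore restrict attention to designs that never manipulate a pendant. Such designs have $N\le n_0$. It follows that
$$\big|\operatorname{opt}(G)-\min E_P[N]\big|\le n_0\eta\le\frac{\varepsilon}{32W}.$$

Let $\theta=\theta_0+3\varepsilon/(32W)$. By Theorem 11, $\operatorname{opt}(G)\le\theta$ in the first case of Lemma 9, and $\operatorname{opt}(G)\ge\theta+\varepsilon/(8W)$ in the second. Finally $n\ge ZW/n_0^2\ge8W/\varepsilon$, so the gap is at least $1/n$. ∎

**Proof of Theorem 6.** Take an instance of Theorem 5 with $g$ nodes and threshold $\theta$. Form $k$ disjoint copies, where $k$ is polynomial in $g$ and $n=kg$ satisfies $n^\delta\ge18g^6$. Put $s=n/(3g^2)$, so that $s\ge n^{1-\delta}$.

By Lemma 2, the value of the new graph is either at most $k\theta$ or at least $k\theta+3s$. This proves the first assertion. For the second, take $B=k\theta+s$ and apply the tail bounds of Lemma 2. Both exceptional probabilities are at most
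$$\exp\{-s^2/(2ng^2)\}=\exp\{-n/(18g^6)\}\le\exp(-n^{1-\delta}).\qquad∎$$

**Proof of Corollary 7.** Consider the graphs in the preceding proof. By Lemma 3, we can sample a uniform DAG in polynomial time, up to an exponentially small error, by choosing a source and then the roots in each component. By the same lemma we can count the DAGs that agree with a history, and so recognize when a design stops.

Thus any efficiently computed rule can be simulated, with an invalid output replaced by the first unmanipulated node. Since $0\le N\le n$, polynomially many simulations estimate its mean within $s/2$ with high probability.

In the first case of the reduction, a rule of the stated accuracy has mean at most $k\theta+s$. In the second, every rule has mean at least $k\theta+3s$. A polynomial-time rule therefore puts a PSPACE-hard problem in BPP. If the rule is a circuit of polynomial size, the circuit serves as the certificate, and the problem is in MA. Both classes are contained in PSPACE. ∎
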